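# Robust parallel time integration of tree tensor networks without hierarchical orthogonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel basis update & Galerkin integrator for tree tensor networks solves the differential equations at all nodes simultaneously, but each step still traverses the tree sequentially to orthogonalize and truncate. We show that, at fixed ranks, robustness to small singular values does not require these passes. As usual, the vector field is assumed to be Lipschitz continuous and bounded, with a normal component of size at most $\varepsilon$ in a neighborhood of the solution. For unsaturated ranks, which can be arranged by merging nodes, we prove that these assumptions impose a speed limit: up to a defect $O(\varepsilon)$, no orthonormal factor has to turn faster than three times the Lipschitz constant. This leads to an integrator in which every node rotates its own factors. Its error is $O(h+\varepsilon+\delta)$ for stepsize $h$ and initial error $\delta$, with explicit constants that are polynomial in the size of the tree. For linear sum-of-products operators, one exchange between neighboring nodes per step suffices. For smooth vector fields, and $\varepsilon+\delta$ at most a small multiple of $h$, a variant attains any order.

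## 1. Introduction

Tree tensor networks (TTNs) represent a tensor of high order by small tensors at the nodes of a tree. They include low-rank matrices, Tucker tensors and matrix product states (MPS). To approximate the solution of
$$\dot A(t)=F(A(t)),\qquad 0\le t\le T,$$
by a TTN, the time-dependent variational principle projects $F$ onto the tangent space of the TTN manifold. The resulting equations for the factors contain inverses of matrices with typically tiny singular values.

An integrator is called robust if its error bound does not involve these singular values. Such a bound was proved for projector splitting in [12]. For general TTNs, the robust integrator of [4] treats one node at a time, and that of [3] one level at a time. Building on [1], Ceruti, Kusch, Lubich and Sulz [2] gave a basis update & Galerkin (BUG) integrator that solves the differential equations at all nodes at once. They point out that hierarchical orthogonalization remains sequential. Sequential passes also remain in the second-order TTN integrators of Kusch and Sulz [14]. Higher robust orders are available for matrices; see, e.g., [10, 20].

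There is a plausible reason for these passes. In the presence of small singular values, a QR decomposition can change a basis by $O(1)$ within one step, and the next node cannot proceed until it knows the outcome. We ask whether robustness really depends on this mechanism, and find that it does not. Under the assumptions of [2, Section 4.7], stated precisely in Section 3.3, we obtain a fixed-rank integrator that

- has a robust first-order error bound (Theorem 3.1),
- orthogonalizes hierarchically only once, at the initial time, and never augments or truncates,
- needs only one exchange between neighbors per step if $F$ is a linear sum-of-products operator (Corollary 3.5).

For smooth $F$, a variant has any prescribed order $p\ge2$, provided that the normal component and the initial error are at most a small multiple of the stepsize (Theorem 4.2).

Two observations make this possible. First, a Lipschitz field that is nearly tangential in a neighborhood cannot demand fast rotations of the bases (Theorem 2.1). Second, if every node carries its own approximation, the disagreement between two neighbors obeys a closed inequality that does not involve the rest of the tree (Lemma 2.3). The size of the tree therefore stays out of the exponent in the error bound.

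Storing a center tensor together with isometries that fit it only approximately is an idea from algorithms for uniform MPS [17, 19]. Other ways of avoiding sweeps through an MPS are the parallel integrator of Secular et al. [15] and the parallel compression of [16]. We know of no robust time integration bounds for these methods, and we do not analyze them. Regularizing the factor equations is long established in chemistry [18]. It is analyzed in [7] in terms of a defect that includes the size of the parameter velocity. Here a bound on that velocity is derived from the assumptions.

The paper is theoretical and contains no numerical experiments. Section 2 treats matrices, Section 3 treats TTNs, and Section 4 gives the higher-order methods.

## 2. A parallel matrix integrator with a speed limit

We write $\|\cdot\|$ for the Euclidean norm of the entries and $\|\cdot\|_2$ for the spectral norm. An isometry is a matrix $U$ with orthonormal columns, and $U_\perp:=I-UU^*$.

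### 2.1. The speed limit

Let $F:\mathbb C^{m\times n}\to\mathbb C^{m\times n}$ have Lipschitz constant $L>0$. Let $r<\min(m,n)$, and let $\kappa$ be an integer with $\kappa\ge r/(\min(m,n)-r)$. We call $F$ *$\varepsilon$-tangential* on an open set $\mathcal U$ if
$$\|U_\perp F(Y)V_\perp\|\le\varepsilon\qquad\text{for all } Y=USV^*\in\mathcal U,$$
where $U,V$ are isometries with $r$ columns. For invertible $S$ this is the usual bound on the normal component, and it extends to singular $S$ by continuity.

We use it in the following form. If $Y\in\mathcal U$ has its columns in the range of $U$, and $YZ=0$ for an isometry $Z$ with at most $n-r$ columns, then
$$\|U_\perp F(Y)Z\|\le\varepsilon. \tag{2.1}$$
Indeed, $Y$ then has a factorization $USV^*$ with $V^*Z=0$.

The variational equation for the left basis [13] is
$$\dot US=\Delta,\qquad \Delta:=U_\perp F(USV^*)V. \tag{2.2}$$
The next theorem shows that $\Delta$ is small wherever $S$ is small.

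**Theorem 2.1 (Speed limit).** *Let $F$ be $\varepsilon$-tangential on an open set containing the closed ball of radius $\varrho>0$ around $Y=USV^*$. Then every isometry $X$ with $r$ rows satisfies*
$$\|\Delta X\|\le (L+\varepsilon/\varrho)\,\|SX\|+\sqrt\kappa\,\varepsilon .$$
*In particular, if $\varepsilon=0$ and $S$ is invertible, then $\|\dot U\|_2\le L$ in (2.2).*

*Proof.* First let $X$ have $j\le n-r$ columns. Choose an isometry $Z\in\mathbb C^{n\times j}$ with $V^*Z=0$. For $0<s\le1$, the matrices
$$Z_\pm=sVX\pm\sqrt{1-s^2}\,Z$$
are isometries. Put $Y_\pm=Y(I-Z_\pm Z_\pm^*)$. Then $Y_\pm Z_\pm=0$ and $\|Y_\pm-Y\|=s\|SX\|$. If $s\|SX\|\le\varrho$, then (2.1) at $Y_\pm$ and the Lipschitz condition give
$$\|U_\perp F(Y)Z_\pm\|\le\varepsilon+Ls\|SX\|.$$
The mean of the two matrices on the left is $s\Delta X$. Choosing $1/s=\max(1,\|SX\|/\varrho)$, we obtain
$$\|\Delta X\|\le(L+\varepsilon/\varrho)\|SX\|+\varepsilon.$$
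A general $X$ splits into at most $\kappa$ such blocks of columns, and Minkowski's inequality gives the claim. For the last statement, take $X$ to be a unit vector. ∎

The bound $\|\dot U\|_2\le L$ is attained for $F(Y)=Le_me_1^*Y$ and $U=(e_1,\dots,e_r)$.

For $\varepsilon>0$, the velocity $\Delta S^{-1}$ can be arbitrarily large. We replace it by
$$\mathcal G_\lambda(\Delta,S):=\Delta\,\Xi^\dagger S^*,\qquad \Xi=S^*S+\Xi_0,\qquad \Xi_0=(\lambda^{-2}\Delta^*\Delta-S^*S)_+ . \tag{2.3}$$
Here $\lambda>0$ is a parameter, $\dagger$ is the pseudoinverse, and $(\cdot)_+$ is the positive part of a Hermitian matrix. If $S$ is invertible and $\|\Delta S^{-1}\|_2\le\lambda$, then (2.3) equals $\Delta S^{-1}$. The following proof uses the factorization argument of Douglas [5].

**Lemma 2.2.** *For arbitrary $\Delta\in\mathbb C^{m\times r}$ and $S\in\mathbb C^{r\times r}$, the matrix $G=\mathcal G_\lambda(\Delta,S)$ satisfies $\|G\|_2\le\lambda$ and $\|GS\|\le2\|\Delta\|$. If $b\ge0$ and $\|\Delta X\|\le\frac23\lambda\|SX\|+b$ for all isometries $X$, then $\|\Delta-GS\|\le\frac32b$.*

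*Proof.* The matrix $\Xi$ dominates each of $S^*S$, $\Xi_0$ and $\lambda^{-2}\Delta^*\Delta$. Hence $S$, $\Xi_0^{1/2}$ and $\lambda^{-1}\Delta$ become contractions when multiplied from the right by $(\Xi^\dagger)^{1/2}$, and $\Delta\Xi^\dagger\Xi=\Delta$. This gives $\|G\|_2\le\lambda$ and
$$\|\Delta-GS\|^2=\|\Delta\Xi^\dagger\Xi_0\|^2\le\lambda^2\operatorname{tr}\Xi_0=\|\Delta X\|^2-\lambda^2\|SX\|^2,$$
where $X$ is an orthonormal basis of the range of $\Xi_0$. The right-hand side is at most $\|\Delta\|^2$. Under the additional hypothesis it is also at most $\max_s\{(\frac23s+b)^2-s^2\}=\frac95b^2$. ∎

### 2.2. Formulation of the algorithm

For an isometry $U$ and a matrix $G$ with $U^*G=0$, we use the Grassmann geodesic [6]
$$U(s)=\operatorname{Exp}_U(sG):=e^{s\Omega}U,\qquad \Omega=GU^*-UG^*.$$
It is computed from a thin singular value decomposition of $G$. Since $\Omega$ is skew-Hermitian with $\|\Omega\|_2=\|G\|_2$, the matrix $U(s)$ is an isometry, and for all vectors $x$,
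$$U(s)^*\dot U(s)=0,\qquad \|\dot U(s)x\|=\|Gx\|,\qquad \|\ddot U(s)x\|\le\|G\|_2\|Gx\|. \tag{2.4}$$

The integrator carries two approximations, $KV^*$ and $UK'^*$, which need not agree. One step consists of the following two computations, done in parallel.

1. Solve $\frac{d}{dt}K(t)=F(K(t)V^*)V$ over time $h$, starting from $K$, to obtain $K_1$. With $\dot K:=(K_1-K)/h$ and $S=U^*K$, set
$$G=\mathcal G_\lambda(U_\perp\dot K,S),\qquad U_1=\operatorname{Exp}_U(hG).$$
2. Solve $\frac{d}{dt}K'(t)=F(UK'(t)^*)^*U$ over time $h$, starting from $K'$, to obtain $K_1'$. With $\dot K':=(K'_1-K')/h$ and $S'=V^*K'$, set
$$G'=\mathcal G_\lambda(V_\perp\dot K',S'),\qquad V_1=\operatorname{Exp}_V(hG').$$

The differential equations may be solved inexactly. We only require
$$\|\dot K\|\le B,\qquad\|\dot K-F(KV^*)V\|\le\eta, \tag{2.5}$$
and the same for $K'$. If $\|F\|\le B$, exact solution gives $\eta=LBh/2$ and an Euler step gives $\eta=0$. We abbreviate
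$$\zeta:=\sqrt\kappa\,\varepsilon+2\eta+\lambda Bh .$$

### 2.3. Growth of the mismatch

Let $M=KV^*-UK'^*$ and $\mu=\|M\|$, and let $M_1,\mu_1$ be the same quantities after the step.

**Lemma 2.3.** *Let $\lambda\ge3L$ and $h\lambda\le\frac13$. Let $F$ be $\varepsilon$-tangential on an open set containing the closed balls of radius $\varepsilon/L$ around $USV^*$ and $US'^*V^*$. Then, with $\Delta$ from (2.2),*
$$\|GS-\Delta\|\le\tfrac32\sqrt\kappa\,\varepsilon+\tfrac52(\eta+L\mu),\qquad \mu_1\le(1+4h\lambda)\mu+4h\zeta .$$

*Proof.* We have $\|KV^*-USV^*\|=\|U_\perp M\|\le\mu$, and so $\|U_\perp\dot K-\Delta\|\le\eta+L\mu$. Apply Theorem 2.1 with $\varrho=\varepsilon/L$, or with any small $\varrho$ if $\varepsilon=0$. For all isometries $X$ this gives
$$\|U_\perp\dot KX\|\le2L\|SX\|+b,\qquad b=\sqrt\kappa\,\varepsilon+\eta+L\mu.$$
By Lemma 2.2, the residual $R=U_\perp\dot K-GS$ has norm at most $\frac32b$. The first claim follows. The same argument for the field $Y\mapsto F(Y^*)^*$ bounds $R'=V_\perp\dot K'-G'S'$ by $\frac32b$.

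The first-order change of $M$ is $\dot M:=\dot KV^*+KG'^*-GK'^*-U\dot K'^*$. Substituting $K=US'^*+MV$ and $K'^*=SV^*-U^*M$ yields
$$\dot M=U(U^*\dot K-\dot K'^*V)V^*+RV^*-UR'^*+MVG'^*+GU^*M .$$
By (2.5), the first term has norm at most $2\eta+L\mu$. Hence
$$\|\dot M\|\le3\sqrt\kappa\,\varepsilon+5\eta+(4L+2\lambda)\mu .$$

The remainder in the expansion of $U_1K_1'^*$ is
$$(U_1-U-hG)K'^*+h(U_1-U)\dot K'^*.$$
Since $\|GK'^*\|\le\|GS\|+\lambda\mu\le2B+\lambda\mu$, (2.4) bounds it by $2h^2\lambda B+\frac12h^2\lambda^2\mu$. The same bound holds for the remainder of $K_1V_1^*$. Thus
$$\mu_1\le\mu+h\|\dot M\|+4h^2\lambda B+h^2\lambda^2\mu.$$
The second claim follows from $4L+2\lambda+h\lambda^2\le4\lambda$. ∎

**Remark 2.4.** The limiter (2.3) cannot simply be omitted. On $3\times3$ matrices with $r=2$, the field $F(Y)=e_3e_1^*Y+\varepsilon e_3e_2^*$ is $\varepsilon$-tangential everywhere. Start from $\operatorname{diag}(1,\sigma,0)$ with $U=V=(e_1,e_2)$. Then $K_1'=K'$, and the unlimited velocity is $G=e_3(1,\varepsilon/\sigma)$. As $U_1-U$ vanishes on $\ker G$, the first column of $UK'^*$ moves by at most $2\sigma/\varepsilon$. The first column of the exact solution moves by $h$. For $\sigma\to0$ the local error is therefore of size at least $h$, however small $\varepsilon>0$ is.

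## 3. A tree tensor network integrator without hierarchical orthogonalization

### 3.1. Tree tensor networks

No node plays a special role, so we use unrooted trees. Let the tree have $N\ge1$ edges and diameter $H$. Each node $v$ has a physical dimension $n_v\ge1$, and the tensor space is $\mathcal V=\bigotimes_v\mathbb C^{n_v}$. The TTNs of [2] have $n_v=1$ at the inner nodes.

For a directed edge $e=(u,w)$, let $\bar e=(w,u)$. The matricization $\operatorname{Mat}_eY$ collects the indices on the side of $u$ in its rows. Given ranks $r_e=r_{\bar e}\ge1$, the TTN manifold is
$$\mathcal M=\{Y\in\mathcal V:\operatorname{rank}\operatorname{Mat}_eY=r_e\text{ for all }e\},$$
which we assume to be nonempty. Then $r_e\le m_e:=n_u\prod_{x\sim u,\,x\ne w}r_{(x,u)}$. We assume throughout that the ranks are *unsaturated*:
$$r_e<m_e\quad\text{for all directed edges }e. \tag{3.1}$$
We put $\kappa=\max_e\lceil r_e/(m_e-r_e)\rceil$. Thus $\kappa=1$ if $m_e\ge2r_e$ for all $e$.

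Condition (3.1) is a normalization. If $r_e=m_e$, merge $u$ into $w$, which leaves the size of the tensor at $w$ unchanged. The old manifold is open and dense in the new one, by the density argument in Lemma 3.2 below, so bounds on the normal component carry over by continuity. Repeating this gives either (3.1) or a single node, where no approximation takes place.

A *state* $\Theta$ consists of

- a center tensor $C_v\in\mathbb C^{n_v}\otimes\bigotimes_{x\sim v}\mathbb C^{r_{(x,v)}}$ for every node $v$, and
- an isometry $Q_e\in\mathbb C^{m_e\times r_e}$ for every directed edge $e=(u,w)$, stored at $u$.

These define isometries recursively by
$$X_e=I_{n_u}\otimes\bigotimes_{x\sim u,\,x\ne w}U_{(x,u)},\qquad U_e=X_eQ_e,\qquad W_v=I_{n_v}\otimes\bigotimes_{x\sim v}U_{(x,v)} .$$
Each node has its own approximation and its own reduced vector field,
$$Y_v=W_vC_v,\qquad F_v(C)=W_v^*F(W_vC).$$
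Thus $Y_v$ is an orthonormal TTN with root $v$.

For $e=(u,w)$, let $K_e\in\mathbb C^{m_e\times r_e}$ be the matricization of $C_u$ whose column index belongs to $e$, and put $S_e=Q_e^*K_e$. Let $J_e:\mathbb C^{m_e\times m_{\bar e}}\to\mathcal V$ be the isometric embedding with $\operatorname{Mat}_e(J_eM)=X_eMX_{\bar e}^\top$. Then
$$Y_u=J_e(K_eQ_{\bar e}^\top),\qquad Y_w=J_e(Q_eK_{\bar e}^\top). \tag{3.2}$$
Let $P_e$ be the orthogonal projection that multiplies $\operatorname{Mat}_eY$ from the left by $U_eU_e^*$. We also need
$$Y_e=P_eY_u=J_e(Q_eS_eQ_{\bar e}^\top),\qquad F_e=J_e^*\circ F\circ J_e,\qquad \Delta_e=(Q_e)_\perp F_e(Q_eS_eQ_{\bar e}^\top)\overline{Q_{\bar e}} .$$
The *mismatch* of the state is $\mu=\max_{u\sim w}\|Y_u-Y_w\|$.

### 3.2. Formulation of the algorithm

Let $Y^0$ be a TTN with bond dimensions $r_e$, possibly rank-deficient. Orthogonalize it towards some node. Then move outwards, factorizing $K_e=Q_eS_e$ and setting $K_{\bar e}=Q_{\bar e}S_e^\top$. This gives a state with $Y_v=Y^0$ for all $v$, and it is the only hierarchical orthogonalization.

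**Algorithm 1 (one step).** For all nodes $v$ in parallel:

1. Solve $\frac{d}{dt}C(t)=F_v(C(t))$ over time $h$, starting from $C_v$, to obtain $C_v^1$. Put $\dot C_v=(C_v^1-C_v)/h$.
2. For each edge $e$ leaving $v$, with $\dot K_e$ the matricization of $\dot C_v$, set
$$G_e=\mathcal G_\lambda\big((Q_e)_\perp\dot K_e,\,S_e\big),\qquad Q_e^1=\operatorname{Exp}_{Q_e}(hG_e).$$

Part 2 uses only data stored at $v$ and costs $O(m_er_e^2)$ operations per edge. Evaluating $F_v$ involves contractions over the tree. As in [2, Algorithm 1] we regard these functions as given, and we return to them in Section 3.5. In part 1 we admit any approximation with
$$\|\dot C_v\|\le B,\qquad\|\dot C_v-F_v(C_v)\|\le\eta. \tag{3.3}$$

### 3.3. Robust error bound

We make the assumptions of [2], giving a name to the radius of the neighborhood.

1. $F:\mathcal V\to\mathcal V$ has Lipschitz constant $L>0$ and is bounded by $B$.
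2. Let $\mathcal U$ be the set of tensors at distance less than $\rho$ from $\{A(t):0\le t\le T\}$. For all $Y\in\mathcal M\cap\mathcal U$, the component of $F(Y)$ normal to $\mathcal M$ at $Y$ has norm at most $\varepsilon$.
3. $\|Y^0-A(0)\|\le\delta$.

**Theorem 3.1.** *Suppose that (3.1), (3.3) and assumptions 1 to 3 hold. Let $\lambda\ge3L$ and $3\sqrt N\lambda h\le1$, and put*
$$E(t)=e^{Lt}\delta+5H\sqrt N\;t\,e^{4\lambda t}\big(\sqrt\kappa\,\varepsilon+2\eta+\lambda Bh\big).$$
*If $\rho>2E(T)+\varepsilon/L$, then after $k$ steps of Algorithm 1, every node $v$ satisfies*
$$\|Y_v^k-A(t_k)\|\le E(t_k),\qquad t_k=kh\le T.$$
*If the local equations are solved exactly, one can take $\eta=LBh/2$.*

No singular value enters the bound or the stepsize restriction. Nor is one hidden in $\rho$, which only needs to be of the size of the error bound. The proof uses two lemmas.

**Lemma 3.2.** *For any state and any $S\in\mathbb C^{r_e\times r_e}$, if $Y=J_e(Q_eSQ_{\bar e}^\top)$ lies in $\mathcal U$, then*
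$$\big\|(U_e)_\perp\operatorname{Mat}_eF(Y)\,(\overline{U_{\bar e}})_\perp\big\|\le\varepsilon .$$
*Consequently, $F_e$ is $\varepsilon$-tangential on $J_e^{-1}(\mathcal U)$.*

*Proof.* By continuity we may assume that $S$ is invertible. The contraction of a network with the given bond dimensions is a polynomial in its node tensors. Its matricizations have at most the prescribed ranks. Since $\mathcal M\neq\emptyset$, they have exactly these ranks for some node tensors, and hence for a dense set of them. Thus $Y$ is a limit of tensors $Y^{(j)}\in\mathcal M\cap\mathcal U$.

Now $\operatorname{Mat}_e$ maps $\mathcal M$ into the manifold of rank-$r_e$ matrices. The component of $\operatorname{Mat}_eF(Y^{(j)})$ normal to that larger manifold is therefore at most $\varepsilon$ in norm. Since $\operatorname{Mat}_eY$ has rank $r_e$, the normal projections converge, and the inequality follows.

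For the last statement, multiply by $X_e^*$ and $\overline{X_{\bar e}}$. These do not depend on $Q_e$ and $Q_{\bar e}$, which are arbitrary isometries. ∎

**Lemma 3.3.** *Consider a state with mismatch $\mu$, and matrices $G_e$ with $Q_e^*G_e=0$ and $\|G_e\|_2\le\lambda$. Let $W_v(s)$ be built from $Q_e(s)=\operatorname{Exp}_{Q_e}(sG_e)$, and let $y(s)=W_v(s)C_v$. Then:*

*(a) $\|\dot W_v(s)\|_2\le\sqrt N\lambda$. This holds for any curves of isometries with $Q_e^*\dot Q_e=0$ and $\|\dot Q_e\|_2\le\lambda$.*

*(b) $\|\ddot y(s)\|\le3\sqrt N\lambda\,\|\dot y(s)\|$.*

*(c) If $Y_e\in\mathcal U$ and $\|G_eS_e-\Delta_e\|\le d$ for all $e$, then*
$$\|\dot y(0)-(W_v)_\perp F(Y_v)\|\le\sqrt N\,\big(\varepsilon+d+(\lambda+L)H\mu\big).$$

*Proof.* Number the edges pointing towards $v$ as $e_1,\dots,e_N$, by decreasing distance from $v$. Then $W_v=\mathcal Q_1\cdots\mathcal Q_N$, where $\mathcal Q_j$ applies $Q_{e_j}$ to the index of $e_j$ and the identity to all other indices. Put
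$$\mathcal W_j=\mathcal Q_1\cdots\mathcal Q_{j-1},\qquad \Pi_j=\mathcal W_j(\mathcal Q_j)_\perp\mathcal W_j^*,\qquad y_j=\mathcal Q_{j+1}\cdots\mathcal Q_NC_v .$$
The $\Pi_j$ are successive differences of a decreasing sequence of orthogonal projections. They are therefore mutually orthogonal projections, with sum $(W_v)_\perp$. Since $\mathcal Q_j^*\dot{\mathcal Q}_j=0$, the map $\mathcal W_j\dot{\mathcal Q}_j$ takes values in the range of $\Pi_j$. Hence
$$\dot y=\sum_j\mathcal W_j\dot{\mathcal Q}_jy_j,\qquad\|\dot y\|^2=\sum_j\|\dot{\mathcal Q}_jy_j\|^2. \tag{3.4}$$
As $C_v$ is arbitrary, this proves (a).

Applied to the shorter product, (3.4) gives $\|\dot y_j\|\le\|\dot y\|$. Moreover,
$$\ddot y=\sum_j\mathcal W_j\ddot{\mathcal Q}_jy_j+2\sum_j\mathcal W_j\dot{\mathcal Q}_j\dot y_j .$$
Each of the two sums has norm at most $\sqrt N\lambda\|\dot y\|$: the first by (2.4) and the Cauchy–Schwarz inequality, the second by orthogonality. This proves (b).

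For (c), let $e=e_j=(u,w)$ and $s=0$. The $j$th term $\xi_j$ of the first sum in (3.4) satisfies
$$\operatorname{Mat}_e\xi_j=X_eG_eU_e^*\operatorname{Mat}_eY_v. \tag{3.5}$$
All edges on the side of $u$ precede $e$. Thus $\Pi_j$ is the tensor product of $X_e(Q_e)_\perp X_e^*$ with an orthogonal projection in the remaining indices. Since $\xi_j=\Pi_j\xi_j$, it follows that $\|\xi_j-\Pi_jF(Y_v)\|\le\|\Psi(Y_v)\|$, where
$$\Psi(Y)=G_eU_e^*\operatorname{Mat}_eY-(Q_e)_\perp X_e^*\operatorname{Mat}_eF(Y).$$
The map $\Psi$ has Lipschitz constant $\lambda+L$. As $P_eY_v=Y_v$, we have
$$\|Y_v-Y_e\|=\|P_e(Y_v-Y_u)\|\le H\mu. \tag{3.6}$$
Finally, $\Psi(Y_e)\overline{U_{\bar e}}=G_eS_e-\Delta_e$, while $\|\Psi(Y_e)(\overline{U_{\bar e}})_\perp\|\le\varepsilon$ by Lemma 3.2. Hence $\|\Psi(Y_v)\|\le\varepsilon+d+(\lambda+L)H\mu$. Summing squares over $j$ gives (c). ∎

*Proof of Theorem 3.1.* Let $\gamma_k=\max_v\|Y_v^k-A(t_k)\|$, and let $\mu_k$ be the mismatch after $k$ steps. We show that $\gamma_k\le E(T)$ and $t_{k+1}\le T$ imply
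$$\mu_{k+1}\le(1+4h\lambda)\mu_k+4h\zeta, \tag{3.7}$$
$$\gamma_{k+1}\le(1+hL)\gamma_k+5h\sqrt N\,(\zeta+\lambda H\mu_k). \tag{3.8}$$
We omit the index $k$ on the state.

*The mismatch.* For $e=(u,w)$ we have
$$Y_e-A(t_k)=P_e(Y_u-A(t_k))+(I-P_e)(Y_w-A(t_k)),$$
which has norm at most $2E(T)$. So the closed ball of radius $\varepsilon/L$ around every $Y_e$ lies in $\mathcal U$.

By (3.2), Algorithm 1 acts on
$$(K,U,K',V)=(K_e,\,Q_e,\,\overline{K_{\bar e}},\,\overline{Q_{\bar e}})$$
exactly as the matrix step of Section 2.2 for the field $F_e$, and (3.3) becomes (2.5). The embedding $J_e$ changes during the step, but it remains isometric. Hence $\|Y_u-Y_w\|=\|KV^*-UK'^*\|$ both before and after the step. Lemmas 3.2 and 2.3 now give (3.7).

*The error.* Lemma 2.3 also supplies the value of $d$ in Lemma 3.3(c). With $L\le\lambda/3$ we obtain
$$\omega:=\|\dot y(0)-(W_v)_\perp F(Y_v)\|\le\tfrac52\sqrt N\,(\sqrt\kappa\,\varepsilon+\eta+\lambda H\mu_k).$$
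Since $Y_v^{k+1}=W_v(h)(C_v+h\dot C_v)$, we have
$$
\begin{aligned}
Y_v^{k+1}-Y_v-hF(Y_v)={}&hW_v\big(\dot C_v-F_v(C_v)\big)+h\big(\dot y(0)-(W_v)_\perp F(Y_v)\big)\\
&+h\big(W_v(h)-W_v\big)\dot C_v+\big(y(h)-y(0)-h\dot y(0)\big).
\end{aligned}
$$
The first three terms are bounded by $h\eta$, $h\omega$ and $h^2\sqrt N\lambda B$.

For the last term put $a=3\sqrt N\lambda$, so that $ah\le1$. Lemma 3.3(b) and Gronwall's inequality give
$$\|\dot y(s)-\dot y(0)\|\le(e^{as}-1)\|\dot y(0)\|\le2as(B+\omega),\qquad 0\le s\le h.$$
The last term is thus at most $ah^2B+h\omega$. Altogether,
$$\|Y_v^{k+1}-Y_v-hF(Y_v)\|\le h\big(\eta+2\omega+4\sqrt N\lambda Bh\big).$$
The exact solution satisfies $\|A(t_{k+1})-A(t_k)-hF(A(t_k))\|\le LBh^2/2$. Subtracting gives (3.8).

*Induction.* Since $\mu_0=0$, (3.7) gives $\lambda\mu_k\le\zeta(e^{4\lambda t_k}-1)$. The last term of (3.8) is then at most $5hH\sqrt N\zeta e^{4\lambda t_k}$. Therefore $\gamma_k\le E(t_k)$ implies $\gamma_{k+1}\le E(t_{k+1})$. ∎

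### 3.4. Comparison to the parallel BUG integrator

When all $Y_v$ agree, the differential equations of Algorithm 1 are the node equations of [2]. The difference is that local rotations replace the recursive augmentation and truncation. In return, the ranks are fixed and the parameter $\lambda$ requires an upper bound for $L$. Also, assumption 2 is used on a whole neighborhood: smallness of the normal component at the computed approximations alone would not suffice for our proof.

The method preserves the norm. Since $\|Y_v\|=\|C_v\|$, exact local solves keep $\|Y_v^k\|$ constant if $\operatorname{Re}\langle Y,F(Y)\rangle=0$ for all $Y$. They keep it nonincreasing if $\operatorname{Re}\langle Y,F(Y)\rangle\le0$. This holds for every stepsize.

The factor $H$ can be removed by occasional *restarts*, in which the state is reinitialized from one of the $Y_v$.

**Corollary 3.4.** *If Algorithm 1 is restarted every $\lceil1/(4\lambda Hh)\rceil$ steps, then Theorem 3.1 holds with*
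$$E(t)=e^{Lt}\big(\delta+15\sqrt N\,t\,\zeta\big).$$
*The number of restarts is at most $4\lambda HT$, independently of $h$.*

*Proof.* A restart sets the mismatch to zero and does not increase $\gamma_k$. By (3.7), every step then starts with $\lambda H\mu_k\le H\zeta(e^{1/H}-1)\le2\zeta$. Insert this into (3.8). ∎

### 3.5. One exchange between neighbors per step

The speed limit also allows us to remove the sequential contractions in $F_v$. Let $F=\sum_\alpha\bigotimes_vo_v^\alpha$ be a linear operator of norm at most $L$, with matrices $o_v^\alpha\in\mathbb C^{n_v\times n_v}$. Then
$$F_v=\sum_\alpha o_v^\alpha\otimes\bigotimes_{x\sim v}O^\alpha_{(x,v)},\qquad O^\alpha_{(u,w)}=Q_{(u,w)}^*\Big(o_u^\alpha\otimes\bigotimes_{x\sim u,\,x\ne w}O^\alpha_{(x,u)}\Big)Q_{(u,w)} .$$
Compute these matrices exactly at the initial time. In each later step, let node $u$ evaluate the second formula with its current $Q_{(u,w)}$ and with the matrices $O^\alpha_{(x,u)}$ that it received in the *previous* step. It sends the result to $w$. Each node assembles $F_v$ from the matrices just received and solves its local equation exactly.

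**Corollary 3.5.** *For this linear $F$ and this version of Algorithm 1, Theorem 3.1 holds with*
$$B=Le^{LT}\max(\|Y^0\|,\|A(0)\|),\qquad \eta=3H\sqrt N\lambda Bh.$$

*Proof.* Unrolling the recursion shows that node $v$ uses the field $\widetilde W_v^*F\widetilde W_v$. Here $\widetilde W_v$ is an isometry built from factors $Q_e$ that are at most $H$ steps old. The local solutions and $A(t)$ therefore have norm at most $B/L$. The proof of Theorem 3.1 uses the bound on $F$ only at tensors of at most this norm.

Move each old factor to its current value along its piecewise geodesic history, in unit time. Its speed is at most $H\lambda h$, so Lemma 3.3(a) gives $\|\widetilde W_v-W_v\|_2\le H\sqrt N\lambda h$. Thus the defect in (3.3) is at most $2H\sqrt N\lambda Bh+LBh/2\le\eta$. ∎

After initialization, this version contains no sequential pass of any kind.

## 4. Integrators of higher order

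The velocity (2.3) is bounded but not smooth. For higher order we need a velocity that is smooth up to a small remainder. In this section $p\ge2$, and $F$ has bounded continuous real derivatives up to order $p+1$. We write $\bar\varepsilon=\varepsilon+h^p$.

### 4.1. An inverse-free velocity

We return to the matrix setting of Section 2.1. Let $Y=USV^*$, and let $z$ be a unit vector with $V^*z=0$. Denote by
$$F'(Y)[X]=\tfrac12\big(DF(Y)[X]-iDF(Y)[iX]\big)$$
the complex-linear part of the derivative. Define $\Gamma,G\in\mathbb C^{m\times r}$ by
$$\Gamma y=U_\perp F'(Y)[Uyz^*]\,z\quad(y\in\mathbb C^r),\qquad G=(\Delta S^*+h^2\Gamma)(SS^*+h^2I)^{-1}. \tag{4.1}$$
Thus $G$ minimizes $\|GS-\Delta\|^2+h^2\|G-\Gamma\|^2$. This is Tikhonov regularization centered at $\Gamma$ instead of zero.

**Lemma 4.1.** *Let $h\le1$, and let $F$ be $\varepsilon$-tangential on an open set containing the closed ball of radius $h$ around $Y$. Then*
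$$\|G-\Gamma\|\le c\,\bar\varepsilon/h,\qquad\|GS-\Delta\|\le c\,\bar\varepsilon,$$
*where $c$ depends only on $p$, $r$ and the bounds on the derivatives of $F$. If $\varepsilon=0$, then $\Gamma S=\Delta$.*

*Proof.* Let $x\in\mathbb C^r$ be a unit vector, and put $\sigma=\|Sx\|$ and $a=h/(h+\sigma)$. For $\nu\in\{1,i\}$ and real $s$ with $|s|\le a$, define
$$Y(s)=Y+s\nu\,USxz^*,\qquad z(s)=\bar\nu z-sVx,\qquad g(s)=U_\perp F(Y(s))z(s).$$
Then $\|Y(s)-Y\|\le h$ and $Y(s)z(s)=0$. By (2.1), $\|g(s)\|\le\sqrt2\,\varepsilon$.

Moreover, $\|g^{(p+1)}(s)\|\le c(\sigma^{p+1}+\sigma^p)$, so that $a^{p+1}\|g^{(p+1)}(s)\|\le ch^p$. The Taylor polynomial of $g$ of degree $p$ is therefore bounded by $c\bar\varepsilon$ on $[-a,a]$. Markov's inequality for polynomials gives $a\|g'(0)\|\le c\bar\varepsilon$.

The mean of $g'(0)$ over the two values of $\nu$ is $(\Gamma S-\Delta)x$. It vanishes if $\varepsilon=0$, and in general
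$$\|(\Delta-\Gamma S)x\|\le c\,\bar\varepsilon\,(h+\sigma)/h .$$
If $x,y$ are right and left singular vectors of $S$ for the singular value $\sigma$, then
$$(G-\Gamma)y=\frac{\sigma}{\sigma^2+h^2}(\Delta-\Gamma S)x,\qquad(\Delta-GS)x=\frac{h^2}{\sigma^2+h^2}(\Delta-\Gamma S)x .$$
Both bounds follow by summing squares over the singular vectors. ∎

For $\varepsilon=0$, the singular equation (2.2) is thus solved by $\dot U=\Gamma$, which contains no inverse.

### 4.2. Formulation of the algorithm

At the start of a step, choose for each directed edge $e$ a unit vector $z_e^0$ orthogonal to the columns of $\overline{Q_{\bar e}}$. For nearby states, let $z_e$ be the normalization of $(\overline{Q_{\bar e}})_\perp z_e^0$. Define $\Gamma_e$ and $G_e$ by (4.1) for the field $F_e$, with $(U,S,V,z)=(Q_e,S_e,\overline{Q_{\bar e}},z_e)$. Since $Q_e^*G_e=0$, the vector field
$$f(\Theta)=\big((F_v(C_v))_v,\ (G_e)_e\big)$$
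is tangent to the manifold of states.

Let $\pi$ replace each matrix $Q_e$ by its polar factor $Q_e(Q_e^*Q_e)^{-1/2}$ and leave the $C_v$ unchanged. This map acts on each factor separately. We use it to extend $f$ off the manifold and to project back, a standard device [9].

**Algorithm 2 (one step).** Apply one step of an explicit Runge–Kutta method of order $p$ to $\dot\Theta=f(\pi\Theta)$, and apply $\pi$ to the result.

The initialization is that of Section 3.2. Given the reduced functions and their derivatives, every stage is computed in parallel over the nodes and edges.

### 4.3. Robust error bound

**Theorem 4.2.** *Let $p\ge2$. Suppose that (3.1) and assumptions 1 to 3 hold, and that $F$ has bounded continuous derivatives up to order $p+1$. There are positive constants $h_0,c_0,c_1,c_2$ such that, if*
$$h\le h_0,\qquad\varepsilon+\delta\le c_0h,\qquad\rho\ge c_1h,$$
*then Algorithm 2 satisfies, at every node $v$,*
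$$\|Y_v^k-A(t_k)\|\le c_2\,(h^p+\varepsilon+\delta),\qquad t_k\le T.$$
*The constants depend only on the tree, the ranks, the Runge–Kutta method, $T$, $\|A(0)\|$ and the bounds on $F$ and its derivatives.*

In the complementary range $\varepsilon+\delta>c_0h$, the bound of Theorem 3.1 with exact local solves is already $O(\varepsilon+\delta)$.

*Proof.* We may assume $\bar\varepsilon\le h$. Define $\gamma_k$ as before, and suppose that $\gamma_k\le h$. We prove
$$\gamma_{k+1}\le(1+ch)\gamma_k+ch\bar\varepsilon. \tag{4.2}$$
This yields $\gamma_k\le c_2(\bar\varepsilon+\delta)$. For small $c_0$ and $h_0$ the latter is at most $h$, because $p\ge2$, which closes the induction.

*Step 1: splitting the vector field.* Write $f=f^0+f^1$ with
$$f^0=\big((F_v(C_v))_v,(\Gamma_e)_e\big),\qquad f^1=\big(0,(G_e-\Gamma_e)_e\big).$$
Both parts are tangent to the manifold of states. Define
$$\Phi_v(\Theta)=\sum_{e\text{ pointing towards }v}J_e\big((\Delta_e-\Gamma_eS_e)Q_{\bar e}^\top\big).$$
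The maps $f^0\circ\pi$, $\Phi_v\circ\pi$ and $Y_v\circ\pi$ contain no inverse of any $S_e$. Their derivatives up to order $p$ are therefore uniformly bounded in a neighborhood of $\Theta^k$ of fixed size.

Let $\mathcal N$ be the set of states within distance $c'h$ of $\Theta^k$. Given $c'$, take $h_0$ small and $c_1$ large. Then on $\mathcal N$ the mismatch is $O(h)$, and the closed balls of radius $h$ around all $Y_e$ lie in $\mathcal U$. Lemmas 3.2 and 4.1 give $f^1=O(\bar\varepsilon/h)$ and $f=O(1)$ on $\mathcal N$, with constants independent of $c'$. We can hence fix $c'$ so that $\mathcal N$ contains the projected Runge–Kutta stages for both $f$ and $f^0$, as well as the exact flow of $f^0$ over time $h$.

On $\mathcal N$ we have
$$DY_v\,f^1=\Phi_v+O(\bar\varepsilon). \tag{4.3}$$
To see this, use (3.5) with $G_e-\Gamma_e$ in place of $G_e$. By (3.6), replacing $Y_v$ there by $Y_e$ costs $O(\bar\varepsilon/h)\cdot O(h)$. Then use $(G_e-\Gamma_e)S_e=\Delta_e-\Gamma_eS_e+O(\bar\varepsilon)$.

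In particular $\Phi_v=O(\bar\varepsilon/h)$. Lemma 3.3(c), with $\lambda=O(1)$ and $d=O(\bar\varepsilon)$, gives $DY_v\,f=F(Y_v)+O(\bar\varepsilon+\mu)$. Together with (4.3),
$$DY_v\,f^0+\Phi_v=F(Y_v)+O(\bar\varepsilon+\mu)\qquad\text{on }\mathcal N. \tag{4.4}$$

*Step 2: a smooth comparison problem.* Consider, for $0\le s\le h$,
$$\dot{\widehat\Theta}=f^0(\pi\widehat\Theta),\qquad\dot\phi_v=\Phi_v(\pi\widehat\Theta),\qquad\widehat\Theta(0)=\Theta^k,\quad\phi_v(0)=0. \tag{4.5}$$
The solution $\widehat\Theta(s)$ is a state in $\mathcal N$, and $\phi_v(s)=O(\bar\varepsilon)$. Put
$$\widehat Y_v(s)=Y_v(\widehat\Theta(s))+\phi_v(s),\qquad\widehat\gamma(s)=\max_v\|\widehat Y_v(s)-A(t_k+s)\|.$$
The mismatch of $\widehat\Theta(s)$ is at most $2\widehat\gamma(s)+O(\bar\varepsilon)$. By (4.4), the derivative of $\widehat Y_v(s)-A(t_k+s)$ is $O(\bar\varepsilon+\widehat\gamma(s))$. Gronwall's inequality gives
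$$\widehat\gamma(h)\le(1+ch)\gamma_k+ch\bar\varepsilon. \tag{4.6}$$

*Step 3: comparing the Runge–Kutta steps.* Let $\Theta_i$ be the stages of Algorithm 2, let $\Theta_+$ be its result before projection, and let $b_i$ be the weights. Let $\widehat\Theta_i,\widehat\Theta_+$ be the corresponding quantities for (4.5).

Since $hf^1=O(\bar\varepsilon)$, induction over the stages gives $\Theta_i-\widehat\Theta_i=O(\bar\varepsilon)$. Therefore
$$\Theta_+-\widehat\Theta_+=h\sum_ib_if^1(\pi\Theta_i)+O(h\bar\varepsilon).$$
On the segment from $\widehat\Theta_+$ to $\Theta_+$, the derivative of $Y_v\circ\pi$ differs by $O(h)$ from its value at $\pi\Theta_i$. At that point it agrees with $DY_v$ on tangent vectors. Using $hf^1=O(\bar\varepsilon)$ again, and then (4.3), we find
$$
\begin{aligned}
Y_v^{k+1}&=Y_v(\pi\widehat\Theta_+)+h\sum_ib_i\,(DY_v\,f^1)(\pi\Theta_i)+O(h\bar\varepsilon)\\
&=Y_v(\pi\widehat\Theta_+)+h\sum_ib_i\,\Phi_v(\pi\widehat\Theta_i)+O(h\bar\varepsilon).
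\end{aligned}
$$
The first two terms in the last line are the Runge–Kutta approximation of $\widehat Y_v(h)$ for the smooth system (4.5). By the classical local error bound [11, Section II.3], they equal $\widehat Y_v(h)+O(h^{p+1})$. Hence $Y_v^{k+1}=\widehat Y_v(h)+O(h\bar\varepsilon)$, and (4.6) gives (4.2). ∎
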